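# The Price of Grounding Successor Options Before the Task Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstract successor option says which features to accumulate, but not where to stop. A reusable abstract model must therefore commit to some of its groundings before the task is known. We bound the cost of this commitment for exact feature matching, effective horizon $H\ge2$, and $d$ tasks with nonnegative rewards and values at most 1. We ask what value can be secured at every state from which $v\le1/2$ is attainable with all groundings.

With one grounding per state and abstract option, the worst-case answer for two tasks is $v^{\Theta(\sqrt H)}$. If at most $L$ options can be called, the worst case over discounts is $\exp(-\Theta(L^{1/3}))$ for fixed $v$. A second grounding removes the dependence on the horizon for any number of tasks, and secures $(v/d)^{O(d^5)}$. Conversely, $m\le d$ groundings cannot secure more than $v^{d/(m+m\ln(d/m))}$ at all horizons.

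## 1 Introduction

Options [Sutton et al., 1999] let a reinforcement learning agent plan with skills, and successor features [Barreto et al., 2017] describe a skill without reference to a reward. Han and Tschiatschek [2022] combine the two. Their abstract successor option is a feature vector, which is grounded in a new environment by finding an option that realises it. They then aggregate states by a successor homomorphism and prove that the abstract model supports near-optimal planning for every linear task.

Many options can realise the same vector: *open a door* does not say which door. Their model resolves this by selecting one grounding per state and abstract option, for instance the shortest. Their theorem compares against ground options that satisfy the homomorphism condition, so it does not cover groundings that were discarded and lead elsewhere. This raises our question: how much of the value attainable with all groundings can a task-independent selection preserve?

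Concretely, we allow the best possible selection of $m$ groundings, including randomised ones, and apply no state aggregation. For $m=1$ and two tasks, we determine the worst-case exponent up to constants, both in the discount horizon and in the number of option calls. Almost all the value can be lost. We then show that $m=2$ gives a horizon-independent guarantee for any number of tasks. Finally, a guarantee of $v^{O(1)}$ at all horizons requires a number of groundings proportional to the number of tasks.

## 2 Background

**Options.** We consider a finite MDP with transition kernel $p$, feature vectors $\theta(s,a)$ and discount $\gamma\in[1/2,1)$, and write $H=1/(1-\gamma)$. As in the analysis of Han and Tschiatschek, an option lasts $k\ge1$ steps. From a state $s$, its successor features and transition vector are
$$\psi=\mathbb E\sum_{t<k}\gamma^t\theta(S_t,A_t),\qquad P(s')=\mathbb E\big[\gamma^k\mathbf 1\{S_k=s'\}\big].$$
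Thus $\sum_{s'}P(s')\le\gamma$. We write $PV=\sum_{s'}P(s')V(s')$.

**Groundings.** An abstract option $\bar o$ is a vector $\psi^{\bar o}$. Let $\mathcal G(s,\bar o)$ be the set of transition vectors of options whose successor features from $s$ equal $\psi^{\bar o}$.

This set is a polytope. To see this, take nonnegative action frequencies $n(s',a)$ and put $I(s')=\gamma\sum_{s'',a}n(s'',a)p(s'|s'',a)$. The constraints
$$\sum_an(s',a)+P(s')=\mathbf 1\{s'=s\}+I(s'),\qquad 0\le P\le I,\qquad \sum n\,\theta=\psi^{\bar o}$$
hold for every grounding. Conversely, a solution is realised by the policy proportional to $n$ with termination probabilities $P/I$. In particular, mixtures of groundings are groundings.

**Tasks.** An *instance* consists of an MDP, finitely many abstract options, and $d\ge2$ weight vectors $w_i$. We assume that $w_i^\top\theta\ge0$ and that no policy earns more than 1 on any task from any state. With $r_i^{\bar o}=w_i^\top\psi^{\bar o}$, the value using all groundings satisfies
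$$V_i^*(s)=\max_{\bar o}\ \max_{P\in\mathcal G(s,\bar o)}\big(r_i^{\bar o}+PV_i^*\big).\tag{1}$$
An empty maximum is 0.

Throughout, $0<v\le1/2$ and $\ell=\ln(1/v)$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 3 Planning with One Grounding

### 3.1 Grounding Rules

**Definition 3.1 (Grounding Rule).** An *$m$-rule* $g$ keeps between 1 and $m$ elements of each nonempty $\mathcal G(s,\bar o)$. Its values $V_i^g$ solve (1) with $P$ restricted to the elements kept.

The planner knows the task and chooses freely among the abstract options and the kept groundings. The selection $g_s^{-1}$ of Han and Tschiatschek is a 1-rule. Any abstract policy executed through it earns at most $V_i^g$, whatever the state aggregation.

**Definition 3.2 (Price of Grounding).** The *price* $K_m(d,\gamma,v)$ is the infimum of all $K$ such that every instance with $d$ tasks and discount $\gamma$ has an $m$-rule satisfying
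$$V_i^*(s)\ge v\ \Longrightarrow\ V_i^g(s)\ge e^{-K}\qquad\text{for all }s,i.\tag{2}$$

Keeping an optimal grounding for each task gives $K_d\le\ell$. If only one start state matters, one grounding preserves a $1/d$ fraction of every value: average the occupancy measures of the $d$ optimal plans [Altman, 1999]. The difficulty in (2) is that one model must serve every state.

Guarantee (2) extends to convex combinations $w$ of the tasks. If $V_w^*(s)\ge2v$, then some task of weight at least $v/d$ has $V_i^*(s)\ge v$. Hence $V_w^g(s)\ge ve^{-K}/d$.

### 3.2 Door Worlds

All our examples are *door worlds*. They have three kinds of state:

- In a *room*, every action opens a door and emits the feature vector $e_0$.
- In the *star state* $t_i$, for $1\le i\le d$, every action emits $e_i$ and leads to the dead state.
- The *dead state* is absorbing and emits 0.

The abstract options are $e_0,\dots,e_d$, and $w_i=e_i$.

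In a room only $e_0$ can be grounded. The first action already emits $e_0$, so the option must stop after one step unless it has reached the dead state. An $m$-rule is therefore a choice of $m$ distributions over the doors of each room. A single room leading to $t_1$ with probability $v/\gamma$, and otherwise to the dead state, shows that always $K_m\ge\ell$.

### 3.3 The Price of One Grounding

**Theorem 1.** *For two tasks, $K_1(2,\gamma,v)=\Theta(\ell\sqrt H)$. For every $d\ge2$,*
$$\Omega\big(\ell\sqrt H\big)\le K_1(d,\gamma,v)\le O\big(d^2\sqrt H\,(\ell+\ln(dH))\big).$$

The growth in $H$ is already forced by a deterministic corridor with a star at each end. For $\gamma=0.9999$ and 6931 rooms, both tasks have value at least $1/2$ in every room. Yet every 1-rule leaves some task a value below $10^{-25}$ in some room.

The matching two-task rule is explicit. It solves two planning problems and mixes their groundings by a closed formula.

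The corridor has cycles, whereas keys and doors are often used only once. An instance has *depth at most $L$* if no plan, using any groundings, can call more than $L$ options. Let $K_1^L$ be the price restricted to these instances.

**Theorem 2.** *For $L\ge2$,*
$$\sup_\gamma K_1^L(2,\gamma,v)=\Theta\big(\ell+L^{1/3}\ell^{2/3}\big).$$

For the lower bound, we build rooms whose two doors are equally good for a chosen weighting of the tasks. The rule cannot improve that weighted value, while a task-aware planner still benefits from the choice. Repeating this over a range of weightings accumulates the loss. All proofs are in the appendix.

## 4 Planning with Several Groundings

Two groundings trivially suffice for two tasks. With more tasks, some must share a grounding at every step, so one might expect the loss of Theorem 1 to return. It does not.

**Theorem 3.** *For $2\le m\le d$ and every $\gamma$,*
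$$K_m(d,\gamma,v)=O\big((d/m)^5\,(\ell+\ln(d/m))\big).$$

The proof bounds each $(V_i^*)^2$ by a concave function of a vector of values that the rule secures. These functions are built from one common welfare function, so the ones that matter at a given point have nearly parallel gradients. With one grounding, their disagreement costs a second-order term per call, which discounting must absorb. With two, each task takes the better grounding, and this first-order gain pays for the disagreement in full.

The exponent must still grow with the number of tasks per grounding.

**Theorem 4.** *For $1\le m\le d$,*
$$\sup_\gamma K_m(d,\gamma,v)\ \ge\ \frac{d\,\ell}{m\,(1+\ln(d/m))}.$$

This is an equality at $m=d$. For $m\ge2$, Theorems 3 and 4 show that $v^{O(1)}$ can be secured at all horizons if and only if $m=\Omega(d)$.

## 5 Related Work

The closest work is Han and Tschiatschek [2022], whose definitions we use. Our results are consistent with their theorem. They determine how much survives when its comparator is enlarged to all groundings. We know of no earlier bounds on this price.

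**Successor features.** Zahavy et al. [2021] and Alegre et al. [2022] construct sets of complete policies for linear tasks. Brantley et al. [2021] compute the achievable successor features by dynamic programming. We instead limit the number of choices at each state and allow replanning among them.

**Abstraction and action selection.** Abel et al. [2020] give conditions under which state abstractions with options preserve value for a given reward. Zhou and Mannor [2025] select representative actions for a family of environments. Theorems 3 and 4 give worst-case bounds for a state-dependent budget that can be far smaller than the number of tasks.

**Memory and multiple objectives.** It is known that optimal constrained policies depend on the start state [Altman, 1999]. Fairness and relational requirements can also need memory [Alamdari et al., 2024; Gerlach et al., 2026]. In door worlds a 1-rule is a stationary policy, so Theorems 1 and 2 give sharp rates for such an effect.

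**Techniques.** The corridor estimate uses the Chebyshev argument of Carne [1985]. Our choice of two mixtures is an elementary relative of the plank theorem [Ball, 1991]. Georgakopoulos et al. [2022] study a different benefit of two choices, in which a random walk is offered two random neighbours.

## 6 Conclusion

Fixing one grounding before the task is known can lose almost all attainable value, even with two tasks and no state aggregation. A second grounding makes the guarantee independent of the horizon.

The results have three limits. First, the dependence on $d/m$ is determined only up to a polynomial. Second, the many-task rules come from a fixed-point theorem, and the finite examples for Theorems 2 and 4 come from compactness, so we bound neither running time nor example size. Third, the lower bounds concern exact groundings lasting at least one step, and the price with a matching tolerance remains open.

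## References

- D. Abel et al. Value preserving state-action abstractions. AISTATS, 2020.
- P. Alamdari et al. Remembering to be fair: non-Markovian fairness in sequential decision making. ICML, 2024.
- L. Alegre, A. Bazzan and B. da Silva. Optimistic linear support and successor features as a basis for optimal policy transfer. ICML, 2022.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
- K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 1991.
- A. Barreto et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.
- K. Brantley, S. Mehri and G. Gordon. Successor feature sets. AAAI, 2021.
- T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 1985.
- A. Georgakopoulos, J. Haslegrave, T. Sauerwald and J. Sylvester. The power of two choices for random walks. *Combin. Probab. Comput.*, 2022.
- L. Gerlach et al. Tractable hyperproperties for MDPs. arXiv:2604.06859, 2026.
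- D. Han and S. Tschiatschek. Option transfer and SMDP abstraction with successor features. IJCAI, 2022. arXiv:2110.09196.
- R. Sutton, D. Precup and S. Singh. Between MDPs and semi-MDPs. *Artif. Intell.*, 1999.
- T. Zahavy et al. Discovering a set of policies for the worst case reward. ICLR, 2021.
- Q. Zhou and S. Mannor. Representative action selection for large action space: from bandits to MDPs. arXiv:2511.22104, 2025.

## A Appendix

### A.1 Proof for the Lower Bound in Theorem 1

Two tasks suffice, since tasks can be repeated. Let $n=\lfloor\ell/\ln(1/\gamma)\rfloor$. Then $n\ge1$, and $\ln(1/\gamma)\le2/H$ gives $n\ge\ell H/4$. Arrange rooms $1,\dots,n$ in a line, with $t_1$ at position 0 and $t_2$ at position $n+1$. Both optimal values are at least $\gamma^n\ge v$ in every room.

A 1-rule moves right from room $j$ with some probability $p_j$, and left otherwise. If some $p_j\in\{0,1\}$, then $V_1^g(n)V_2^g(1)=0$. Otherwise the transition matrix $M$ on the rooms is diagonally similar to a symmetric tridiagonal matrix $S$ with spectrum in $[-1,1]$. Hence
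$$V_1^g(n)\,V_2^g(1)\le(I-\gamma M)^{-1}_{n1}\,(I-\gamma M)^{-1}_{1n}=\big((I-\gamma S)^{-1}_{1n}\big)^2.$$

Let $\lambda=\exp(-\operatorname{arccosh}(1/\gamma))$. Since $\cosh(H^{-1/2})\le1+1/H\le1/\gamma$, we have $\lambda\le e^{-1/\sqrt H}$. The generating function of the Chebyshev polynomials $T_k$ gives
$$(I-\gamma S)^{-1}=\frac{I+2\sum_{k\ge1}\lambda^kT_k(S)}{\sqrt{1-\gamma^2}}.$$
Here $\|T_k(S)\|\le1$, and $T_k(S)_{1n}=0$ for $k<n-1$. Therefore
$$\min\{V_1^g(n),V_2^g(1)\}\le\frac{2\lambda^{n-1}}{(1-\lambda)\sqrt{1-\gamma^2}}\le4He^{-(n-1)/\sqrt H}.$$
Thus $K_1\ge\ell\sqrt H/4-1-\ln(4H)$. Together with $K_1\ge\ell$, this proves the claim. ∎

### A.2 Proof for the Two-Task Upper Bounds in Theorems 1 and 2

Fix $k\ge1$ and $\varepsilon=v^7$. Let $X$ and $Y$ be the optimal values, using all groundings, for $w_1+\varepsilon w_2$ and $w_2+\varepsilon w_1$. All pairs of rewards or optimal values for these two tasks lie in the cone generated by $(1,\varepsilon)$ and $(\varepsilon,1)$.

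On this cone let $\phi(x,y)=x^{k+1}/y^k$, with $\phi(0)=0$. It is convex and homogeneous, hence subadditive. Put $f=\phi^2$ and $f(s)=f(X(s),Y(s))$.

*Step 1: The rule.* At $(s,\bar o)$, take groundings $P^1$ and $P^2$ that are optimal for $X$ and $Y$ respectively. Their pairs of action values have the form
$$Q^1=(x,ye^{-a}),\qquad Q^2=(xe^{-b},y),\qquad a,b\ge0.$$
Keep $P=qP^1+(1-q)P^2$, where $q=b/(a+b)$, or $q=1/2$ if $a=b=0$. With $z=qa=(1-q)b$,
$$qe^{2ka}+(1-q)e^{-(2k+2)b}\ge1-2z+2k^2z^2\ge1-\frac1{2k^2}.$$
Consequently
$$f(x,y)\le(1+k^{-2})\big(qf(Q^1)+(1-q)f(Q^2)\big).\tag{3}$$
The rule is symmetric in the tasks, so we analyse task 1.

*Step 2: A recursion.* Write $r=r^{\bar o}\in[0,1]^2$. Subadditivity gives $\phi(Q^j)\le\varepsilon^{-k}r_1+\varepsilon^{k+1}r_2+P^j\phi$. Squaring and using $(P^j\phi)^2\le\gamma P^jf$ yields
$$f(Q^j)\le4k^2(\varepsilon^{-2k}r_1+\varepsilon^{2k+2}r_2)+(1+k^{-2})\gamma P^jf.$$
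At each state choose $\bar o$ optimal for $X$. Then $x=X(s)$ and $y\le Y(s)$, so $f(s)\le f(x,y)$. By (3),
$$f(s)\le8k^2(\varepsilon^{-2k}r_1+\varepsilon^{2k+2}r_2)+\gamma e^{2/k^2}Pf.$$

*Step 3: Iteration.* For Theorem 1 take $k=\sqrt{2H}$, so that $\gamma e^{2/k^2}\le1$. For Theorem 2 take $k=\max\{1,(L/\ell)^{1/3}\}$, so that the accumulated factor is at most $e^{2L/k^2}\le v^{-2k}$.

The chosen plan earns at most $V_1^g$ on task 1 and at most 1 on task 2. Since $8k^2\le v^{-5k}$, both cases give
$$f(s)\le v^{-21k}V_1^g(s)+v^{7k}.$$
If $V_1^*(s)\ge v$, then $X(s)\ge v$ and $Y(s)\le2$. So $f(s)\ge v^{6k}\ge2v^{7k}$, and $V_1^g(s)\ge v^{28k}$. ∎

### A.3 A Universal Door World

Define an infinite door world $\mathcal U$ by induction on height. The star states have height 0. For all $q_1,\dots,q_d\in[0,1]$ and states $s_1,\dots,s_d$, add a room whose door $a$ leads to $s_a$ with probability $q_a$, and otherwise to the dead state. Its height is one more than the largest height of the $s_a$.

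Let $x(s)\in[0,1]^d$ be the undiscounted optimal values, and let $F(s)$ be the undiscounted values under a rule. Then $x(t_i)=F(t_i)=e_i$, and in a room
$$x_i(s)=\max_aq_ax_i(s_a),\qquad F_i(s)=\max_{\pi\text{ kept}}\sum_a\pi(a)q_aF_i(s_a).$$

**Lemma 1.** *If $K>\sup_\gamma K_m(d,\gamma,v)$, then some $m$-rule on $\mathcal U$ satisfies*
$$x_i(s)>v\ \Longrightarrow\ F_i(s)\ge e^{-K}\qquad\text{for all }s,i.\tag{4}$$
*The same holds for $K_1^L$ and the states of height at most $L-1$.*

*Proof.* The rules form a product of simplices, which is compact. Each state has finitely many descendants, so each requirement in (4) is closed.

Finitely many requirements involve only a finite door world. Its depth is at most one more than its largest height. For $\gamma$ close to 1, $x_i(s)>v$ implies $V_i^*(s)\ge v$ throughout this world. A rule satisfying (2) there meets these requirements, because $F_i\ge V_i^g$. The finite intersection property completes the proof. ∎

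### A.4 Proof for the Lower Bound in Theorem 2

Take $K>\sup_\gamma K_1^L(2,\gamma,v)$ and the rule from Lemma 1. Note that $K\ge\ell\ge\ln2$. Put $\Delta=\ell/2$.

Call a state *balanced with level* $z(s)\in[0,\Delta]$ if $x(s)=(1,e^{-z(s)})$. By (4), such a state has $F_1,F_2\in[e^{-K},1]$. Define
$$c(s,u)=-\ln\big(e^uF_1(s)+e^{-u}F_2(s)\big),\qquad b(s,u)=c(s,u)-z(s).$$
We call $e^{-c(s,u)}$ the *weighted value* at $u$. Direct differentiation gives $|\partial_uc|\le1$ and $\partial_u^2c\ge-1$. For $|u|\le K$ we have $-5K\le c+b\le2K$.

*Step 1: Joining two states.* For balanced $s,s'$ and any $u$, there is a balanced $s''$, at most one layer higher, with
$$c(s'',u)\ge c(s,u),\qquad b(s'',u)\ge b(s',u).\tag{5}$$
Let $z=c(s,u)-b(s',u)$. If $z\ge z(s)$, take $s''=s$. If $z\le z(s')$, take $s''=s'$.

Otherwise let one door lead surely to $s$, and let the other lead to $s'$ with probability $e^{z(s')-z}$. This room is balanced with level $z$. Both doors have weighted value $e^{-c(s,u)}$, so (5) holds with equality whatever mixture the rule keeps.

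*Step 2: Two boundary moves.* Let $s$ be balanced. Let $s^-$ have one door leading surely to $t_1$, and one leading to $s$ with probability $e^{z(s)-\Delta}$. It has level $\Delta$. At $u=-K$ the first door has weighted value $e^{-K}$, and the second has at least $e^{-\Delta}\ge e^{-K}$. No mixture exceeds the second door, so
$$c(s^-,-K)\ge b(s,-K)+\Delta.\tag{6}$$

Let $s^+$ have doors leading surely to $s$ and to $t_2$. It has level 0. At $u=K$ the first door has weighted value at least 1, and the second has $e^{-K}$. Hence
$$b(s^+,K)\ge c(s,K).\tag{7}$$

*Step 3: A bounded sum grows in every round.* Let $J=\lceil28K^2/\Delta\rceil+1\le30K^2/\Delta$. Take equally spaced points $-K=u_1<\dots<u_J=K$, whose spacing is $t\le\Delta/(14K)$. For balanced states $s_1,\dots,s_J$ put
$$\Sigma=\sum_{j=1}^J\big(c(s_j,u_j)+b(s_j,u_j)\big).$$

Initially every $s_j$ is the room with sure doors to $t_1$ and $t_2$. In a round, set $s_0=s_1^-$ and $s_{J+1}=s_J^+$. Then simultaneously replace each $s_j$ by the join of $s_{j-1}$ and $s_{j+1}$ at $u_j$. By (5)–(7) and the derivative bounds, the new sum satisfies
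$$\begin{aligned}\Sigma'&\ge\sum_{j=1}^J\big(c(s_{j-1},u_j)+b(s_{j+1},u_j)\big)\\&\ge\Delta-2t+\sum_{j=1}^J\big(c(s_j,u_j+t)+b(s_j,u_j-t)\big)\\&\ge\Sigma+\Delta-2t-Jt^2.\end{aligned}$$
Since $2t+Jt^2=(2+t+2K)t\le7Kt\le\Delta/2$, each round adds at least $\Delta/2$.

A round raises heights by at most 2, so $N=\lfloor L/2\rfloor-1$ rounds are possible. The sum stays in an interval of length $7KJ$. Thus $N\Delta/2\le210K^3/\Delta$, that is, $K^3\ge N\ell^2/1680$. Together with $K\ge\ell$, this proves the claim. ∎

### A.5 Proof for Theorem 4

We may assume the supremum is finite. Take any larger $K$ and the rule from Lemma 1. For $y\in\mathbb R^d$ define
$$a_i(y)=\ln\sup\{x_i(s):F_j(s)\le e^{y_j}\text{ for all }j\}.$$

*Step 1: Regularity and boundary values.* A room whose doors all lead to $s$ with probability $q$ has values $qx(s)$ and $qF(s)$. It follows that
$$\min(0,y_i)\le a_i(y)\le0,\qquad a_i(y-t\mathbf 1)\ge a_i(y)-t\quad(t\ge0).$$
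Each $a_i$ is also nondecreasing, and hence Lipschitz. By Rademacher's theorem all the $a_i$ are differentiable almost everywhere. The matrix $M_{ij}=\partial_ja_i$ is nonnegative, with row sums at most 1.

We have $a_i=0$ when $y_i=0$. By (4) and continuity, $a_i\le-\ell$ when $y_i=-K$. So the average of $\operatorname{tr}M$ over $[-K,0]^d$ is at least $d\ell/K$.

*Step 2: A local inequality.* Fix a point $y$ of differentiability and a nonempty set $I$ of indices with $M_{ii}>0$. For $j\in I$ put $c_j=\sum_{i\in I}M_{ij}>0$. For small $t>0$, choose states $s_j$ with
$$F(s_j)\le\exp(y+te_j/c_j),\qquad\ln x_j(s_j)\ge a_j(y+te_j/c_j)-t^2.$$

Consider the room $s$ whose door $j\in I$ leads surely to $s_j$, and whose other doors lead to the dead state. Let $z_j$ be the largest probability that a kept distribution gives to door $j$. Then $\sum_jz_j\le m$, and
$$F(s)\le\exp\Big(y+\sum_{j\in I}z_j(e^{t/c_j}-1)e_j\Big).$$
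Since $x_i(s)\ge x_i(s_i)$, a first-order expansion of $a_i$ at $y$ gives, for $i\in I$,
$$\sum_{j\in I}M_{ij}z_j/c_j\ge M_{ii}/c_i-o(1).$$
Sum over $i\in I$ and let $t\to0$. This gives $\sum_{i\in I}M_{ii}/c_i\le m$.

*Step 3: The trace.* Since $\sum_{i\in I}c_i\le|I|$, Cauchy–Schwarz gives $\sum_{i\in I}1/c_i\ge|I|$. Thus $\min_{i\in I}M_{ii}\le m/|I|$. The $n$th largest diagonal entry of $M$ is therefore at most $\min(1,m/n)$, and
$$\operatorname{tr}M\le m\,(1+\ln(d/m))$$
almost everywhere. Comparing with Step 1 proves the theorem. ∎

### A.6 A Common Welfare Function

We write $R'(F;D)$ for the one-sided directional derivative of $R$ at $F$.

**Lemma 2.** *Let $0<\mu\le1/4$ and $\sigma=32d(d+1)$. Define $\alpha$ by*
$$\ln\frac1\alpha=\frac{8(d+1)}\mu\,\ln\frac{12d}{\mu v^2},\tag{8}$$
*and write $f=F+\alpha\mathbf 1$. There are $\delta>0$ and a positive function $R(F)$ on $\{f>0\}$ such that the following hold for $W_i=f_i^\mu R$ and $\Phi_i=W_i+\delta\ln R$.*

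*(a) $R$ and $\Phi_i$ are concave and nondecreasing, and $R\ge6$ when $F\ge0$.*

*(b) If $F\in[0,1]^d$ and $F_i\le\alpha$, then $\Phi_i(F)<v^2$.*

*(c) If $F\in[0,1]^d$ and $\Phi_i(F)<1$, there is $\lambda>0$ such that, at $F$,*
$$W_i\le\sigma\lambda(W_i+\delta),\qquad f_i\,R'(F;e_i)\ge\lambda R.\tag{9}$$
*Moreover, for every $Q\ge0$, with $\xi=\sqrt{(Q_i+\alpha)/f_i}-1$,*
$$R(Q)\le R(F)+R'(F;Q-F)-\lambda R(F)\xi^2.\tag{10}$$

*Proof. Step 1: Construction.* Put
$$\varepsilon=\Big(\frac{\mu v^2}{12d}\Big)^2,\qquad\zeta=\varepsilon^{1/\mu},\qquad\delta=\frac{v^2}{12d\ln(1/\varepsilon)},\qquad b=\frac1{4d(d+1)}.$$
Then $\varepsilon\le\mu\delta$ and $\sigma b=8$. Let $\tau_k=\zeta^{4(d+1-k)}$, so that $\tau_0=\alpha$, and let $C_k=\varepsilon^{-2}\tau_k^{-\mu}$.

Write $f_{(1)}\le\dots\le f_{(d)}$ for the sorted coordinates. The functions $L_k=f_{(1)}+\dots+f_{(k)}$ and $B=\prod_jf_j^b$ are positive, concave and nondecreasing. Define
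$$T_k=\min\{1,(L_kB/\tau_k)^{1/4}\}\ \ (k\le d),\qquad T_{d+1}=1,$$
$$U_k=C_kB^\mu T_k,\qquad R=\sum_{k=1}^{d+1}U_k.$$

A product of nonnegative powers of positive concave functions is concave when the exponents sum to at most 1. Both $U_k$ and $f_i^\mu U_k$ are minima of such products. For $F\ge0$ we have $B\ge\zeta$, so $R\ge\varepsilon C_{d+1}=1/\varepsilon\ge6$. This proves (a).

On $[0,1]^d$ we have $B\le2$, so $R\le4C_1\le\varepsilon^{-6d}$ and $\delta\ln R\le v^2/2$. If $F_i\le\alpha$, then $W_i\le8\varepsilon^2<v^2/2$. This proves (b).

*Step 2: The first inequality in (9).* Call an index $k$ *full* if $T_k(F)=1$. Put $a_k=\mu b$ for full indices and $a_k=b/4$ for the others. Let $\lambda=\sum_ka_kU_k/R$, so that $\lambda\ge\mu b$.

If the indices that are not full contribute at least half of $R$, then $\lambda\ge b/8$. So $\sigma\lambda\ge1$, and the inequality holds.

Otherwise let $k$ be the least full index. Then $R\le8C_k$. Suppose that $k\le d$ and $f_i\ge f_{(k)}$. Fullness gives $f_i\ge\tau_k/(2d)$, so $W_i\ge1/(2d\varepsilon)\ge1$. This contradicts $\Phi_i(F)<1$.

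Hence $k\ge2$ and $f_i\le f_{(k-1)}$. As $k-1$ is not full, $f_i\le\tau_{k-1}/\zeta=\zeta^3\tau_k$. Therefore
$$W_i\le8\varepsilon\le8\mu\delta\le\sigma\lambda\delta.$$

*Step 3: The other two inequalities.* For full $k$ let $\bar U_k=U_k$. For the other indices, obtain $\bar U_k$ by dropping the cap 1 from $T_k$. Then $\bar U_k\ge U_k$, with equality near $F$.

Extracting $f_i^{a_k}$ from the powers of $B$ gives $\bar U_k=f_i^{a_k}N_k^{1-2a_k}$. Here $N_k$ is a minimum of products as above, with total exponent at most $(3/4)/(1-2a_k)\le1$. So $N_k$ is concave and nondecreasing.

Monotonicity gives $f_iU_k'(F;e_i)\ge a_kU_k$, and summing proves the second inequality in (9). The weighted AM–GM inequality and concavity of $N_k$ give
$$\begin{aligned}\frac{\bar U_k(Q)}{U_k(F)}&\le2a_k(1+\xi)+(1-2a_k)\Big(1+\frac{N_k'(F;Q-F)}{N_k(F)}\Big)\\&=1+\frac{U_k'(F;Q-F)}{U_k(F)}-a_k\xi^2.\end{aligned}$$
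Multiplying by $U_k(F)$ and summing proves (10). ∎

### A.7 Proof for Theorem 3 and the General Upper Bound in Theorem 1

Consider vectors $0\le F(s,\bar o)\le V^*(s)$, one for each groundable pair. Let $\hat F(s)$ be their coordinatewise maximum over $\bar o$, or 0 if there are none. The polytope
$$\mathcal Q(s,\bar o)=\{r^{\bar o}+P\hat F:P\in\mathcal G(s,\bar o)\}$$
lies in the box $[0,V^*(s)]$ and depends continuously on $F$.

*Step 1: A sufficient condition.* Suppose a rule $g$ and vectors $F$ satisfy the following at every groundable pair.

1. $F(s,\bar o)$ is at most the coordinatewise maximum of $r^{\bar o}+P\hat F$ over the kept $P$.
2. If $\Phi_i(F(s,\bar o))<1$, then $\Phi_i(Q)\le(1+1/H)\,\Phi_i(F(s,\bar o))$ for all $Q\in\mathcal Q(s,\bar o)$.

We show that $g$ satisfies (2) with $K=\ln(1/\alpha)$. Condition 1 gives $\hat F\le V^g$, since the Bellman operator is a monotone contraction. By Lemma 2(b), it suffices to prove $(V_i^*)^2\le\Phi_i(\hat F)$.

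Suppose instead that $M=\max_sV_i^*(s)^2/\Phi_i(\hat F(s))>1$. At a maximising state $s$ we have $\Phi_i(\hat F(s))<1$. Take an optimal pair $(\bar o,P)$ there and write $r=r^{\bar o}$. Then
$$V_i^*(s)^2\le2r_i+\gamma P\big[(V_i^*)^2\big]\le\gamma M\big(4r_i+\Phi_i(P\hat F)\big).$$
The first inequality uses $V_i^*\le1$ and Cauchy–Schwarz. The second uses $\gamma M\ge1/2$ and Jensen's inequality, with the missing mass of $P$ placed at 0, where $\Phi_i>0$.

Condition 2 and monotonicity give $\Phi_i(P\hat F)\le2$, while Lemma 2(a) gives $\Phi_i(P\hat F+e_i)\ge6$. By concavity and monotonicity, $4r_i+\Phi_i(P\hat F)\le\Phi_i(r+P\hat F)$. Applying condition 2 again,
$$V_i^*(s)^2\le\gamma(1+1/H)\,M\,\Phi_i(\hat F(s))<M\,\Phi_i(\hat F(s)).$$
This contradicts the choice of $s$.

*Step 2: One grounding.* Take $\mu=(\sigma H)^{-1/2}$. By Kakutani's theorem, we can choose the vectors so that each $F=F(s,\bar o)$ maximises $R$ on $\mathcal Q(s,\bar o)$. Keep a grounding that realises $F$. Condition 1 holds.

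Let $\Phi_i(F)<1$ and $Q\in\mathcal Q(s,\bar o)$. Optimality gives $R'(F;Q-F)\le0$, so (10) gives $R(Q)\le R(F)(1-\lambda\xi^2)$. If $\xi\le0$, then $\Phi_i(Q)\le\Phi_i(F)$. Otherwise $(1+\xi)^{2\mu}\le1+2\mu\xi$, and (9) yields
$$\Phi_i(Q)-\Phi_i(F)\le2\mu W_i\xi-\lambda(W_i+\delta)\xi^2\le\frac{\mu^2W_i^2}{\lambda(W_i+\delta)}\le\sigma\mu^2W_i\le\frac{\Phi_i(F)}H.$$
So condition 2 holds, and (8) gives the general upper bound in Theorem 1.

*Step 3: Two mixtures gain in every coordinate.* Given $Q^1,\dots,Q^d\in\mathcal Q(s,\bar o)$, put
$$c=\frac1d\sum_jQ^j,\qquad u_i=\max_j|Q_i^j-c_i|,\qquad\rho=\frac1{8d^2}.$$
We claim that two mixtures of the $Q^j$ have coordinatewise maximum at least $c+2\rho u$.

Draw $z$ uniformly from $[0,1]^d$, and let $\bar z$ be the mean of its entries. The weights $(1\pm(z_j-\bar z))/d$ define the two mixtures
$$c\pm\frac1d\sum_jz_j(Q^j-c).$$
Suppose $u_i>0$, and condition on all entries of $z$ except one whose index attains $u_i$. The $i$th displacement is then uniform on an interval of length $u_i/d$. Its absolute value is below $2\rho u_i$ with probability at most $1/(2d)$. A union bound proves the claim.

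*Step 4: A fixed point for two groundings.* Take $\mu=\rho/\sigma$. To each groundable pair attach three kinds of variable:

- the vector $F(s,\bar o)\in[0,V^*(s)]$;
- a vector $\omega$ in a compact nonnegative box containing all supergradients of $R$ at points of $[0,1]^d$;
- groundings $P^1,\dots,P^d\in\mathcal G(s,\bar o)$.

Compute $c$ and $u$ from $Q^j=r^{\bar o}+P^j\hat F$. Map $F(s,\bar o)$ to $c+2\rho u$, which lies in its box by Step 3. Map $\omega$ to the superdifferential of $R$ at $F(s,\bar o)$. Map $P^j$ to the set of groundings $P$ that maximise
$$\langle\omega+\rho\,\omega_je_j,\ r^{\bar o}+P\hat F\rangle.$$
This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. At that point keep the two mixtures from Step 3, so that condition 1 holds.

*Step 5: Condition 2 holds without loss.* Fix a pair, write $F=c+2\rho u$, and put $U=\langle\omega,u\rangle$. Optimality of $Q^j$ gives $\langle\omega,Q^i-Q^j\rangle\le2\rho\,\omega_ju_j$. Averaging over $j$ gives $\langle\omega,Q^i-c\rangle\le2\rho U/d\le\rho U$. Therefore, for every $Q\in\mathcal Q(s,\bar o)$,
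$$\langle\omega+\rho\,\omega_ie_i,\,Q-F\rangle\le\langle\omega+\rho\,\omega_ie_i,\,Q^i-F\rangle\le\rho U-2\rho U+\rho\,\omega_iu_i\le0.$$
Averaging over $i$ shows that $\langle\omega,Q-F\rangle\le0$. Hence
$$\langle\omega+\rho'\omega_ie_i,\,Q-F\rangle\le0\qquad\text{for all }\rho'\in[0,\rho].\tag{11}$$

Now let $\Phi_i(F)<1$. We have $R'(F;D)\le\langle\omega,D\rangle$ for every $D$, so (9) gives $f_i\omega_i\ge\lambda R$. Concavity and the chain rule give
$$\Phi_i(Q)-\Phi_i(F)\le\frac{W_i+\delta}R\,\langle\omega+\rho'\omega_ie_i,\,Q-F\rangle,\qquad\rho'=\frac{\mu W_iR}{(W_i+\delta)f_i\omega_i}.$$
By (9), $\rho'\le\mu\sigma=\rho$. Thus (11) gives $\Phi_i(Q)\le\Phi_i(F)$, and condition 2 holds. Since $1/\mu=O(d^4)$, equation (8) yields
$$K_2(d,\gamma,v)=O\big(d^5(\ell+\ln d)\big).$$

*Step 6: General $m$.* Split the tasks into $\lfloor m/2\rfloor$ groups of size at most $4d/m$, and keep the two groundings constructed for each group. Additional groundings cannot lower any value. This proves Theorem 3. ∎
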